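# A SHORT PROOF FOR THE INVERSE ECCENTRIC VERTEX PROBLEM ON TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the inverse eccentric vertex problem, edge lengths are changed within given bounds, at least cost, so that no vertex is farther from a given vertex $s$ than a given vertex $t$ is. Tayyebi and Aman proved that on trees, under the weighted $l_1$ norm with nonnegative weights, the problem is solvable in strongly polynomial time. Their proof relies on a strongly polynomial algorithm for minimum cost flows. We prove the theorem by one short induction that uses no outside result. The proof gives an algorithm with $O(n^2)$ additions, subtractions and comparisons on a tree with $n$ vertices, and its output is integral when the lengths and bounds are. We also give short proofs of their results on the weighted $l_\infty$ norm for trees, and on the hardness of the weighted sum-type Hamming distance for paths and bipartite networks.

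**Key words:** *eccentricity, inverse problem, tree, local ratio, strongly polynomial algorithm*

**Mathematics Subject Classification:** *90C27, 05C85, 90C60*

## 1 Introduction

Let $G(V,E,c)$ be a connected undirected network with $n$ vertices and edge lengths $c\ge0$, and let $d_c$ be its shortest path distance. A vertex at maximum distance from $s$ is an *eccentric vertex* of $s$. Given $s,t\in V$ and bound vectors $l,u\ge0$, the inverse eccentric vertex problem asks for the cheapest lengths $\hat c$ that make $t$ such a vertex:

$$
\begin{array}{lll}
\min & F(c,\hat c)\\
\text{s.t.} & d_{\hat c}(s,v)\le d_{\hat c}(s,t) & \forall v\in V,\\
& \max\{0,c_e-l_e\}\le \hat c_e\le c_e+u_e & \forall e\in E.
\end{array}
\tag{1.1}
$$

Tayyebi and Aman [11] studied three costs $F$, each defined by a weight vector $w\ge0$:

(I) the weighted $l_1$ norm, $\sum_e w_e|\hat c_e-c_e|$;

(II) the weighted $l_\infty$ norm, $\max_e w_e|\hat c_e-c_e|$;

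(III) the weighted sum-type Hamming distance, $\sum_{e:\,\hat c_e\ne c_e}w_e$.

Their main theorem [11, Theorem 3.7] states that (1.1) with cost (I) is solvable in strongly polynomial time on trees. The purpose of this paper is a short, self-contained proof of that theorem and of the accompanying integrality statement [11, Theorem 3.9].

The method is as follows. Take a vertex $v$ farthest from $s$, and a cheapest adjustable edge on the path from $t$ to $v$. Subtract its weight from the weights of all adjustable edges of that path, fix its length at its bound, and solve the remaining problem recursively. Then trim off the excess modification. Optimality follows by adding two inequalities.

Section 2 compares this proof with earlier work. Section 3 contains the whole proof. Sections 4 and 5 treat costs (II) and (III) and are not needed for the main theorem. Section 6 concludes.

## 2 Literature review

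Nguyen and Chassein [8] introduced the problem. For the unweighted $l_1$ norm they proved NP-hardness on cactus graphs and gave linear time algorithms on trees and cycles.

For the weighted norm, Tayyebi and Aman [11] root the tree at $s$, reduce to the case where $t$ is a leaf, and write a linear program. They order its rows by a modified depth-first search, prove that the columns have consecutive ones, and take differences of rows to reach a minimum cost flow problem. Strong polynomiality and integrality are then imported from network flow theory. We keep only their change of variables, which is also used in [9] and is proved again in Lemma 3.1.

Other routes are available. The linear program has a $0$–$1$ matrix, so Tardos's general algorithm [10] applies. Gassner [6] solved the inverse 1-maxian problem on trees in $O(n\log n)$ time through a minimum cost circulation; an eccentric vertex of $s$ is a 1-maxian when all vertex weight is placed on $s$. Zhang, Guan and Pardalos [12] gave an $O(n^2)$ primal-dual algorithm for lengthening all root-leaf paths of a tree to a prescribed value (see also the account in [13]). That problem is essentially the covering problem (3.1) below. Related algorithms for flows and tensions in series-parallel networks appear in [1, 5].

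We therefore claim no record running time. The gain is in the proof, which needs no auxiliary network, duality theorem, cut computation or piecewise linear value function.

Subtracting a simple weight vector and recursing is the local ratio technique of Bar-Yehuda and Even [4], surveyed in [3]. Applying it to a constraint of largest demand follows the loss minimization algorithm of Bar-Noy et al. [2]. Truncating a distance function is also a familiar device. The observation made here is that, with the tree rooted at $t$, truncation makes the constraint of largest demand tight. The local ratio step then loses nothing and gives an exact optimum.

## 3 The problem under the weighted $l_1$ norm

Let the network be a tree, and root it at $t$. Write $P_v$ for the edge set of the path from $t$ to $v$, and $pred(v)$ for the parent of $v\neq t$. For $x\in\mathbb R^E$ and $S\subseteq E$, put $x(S)=\sum_{e\in S}x_e$. Define *demands* and *capacities* by

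$$
b_v=d_c(s,v)-d_c(s,t),\qquad
q_e=\begin{cases}u_e & e\in P_s,\\ \min\{l_e,c_e\} & e\notin P_s.\end{cases}
$$

Call $x$ a *cover* if

$$
0\le x\le q\qquad\text{and}\qquad x(P_v)\ge b_v\quad\forall v\in V. \tag{3.1}
$$

**Lemma 3.1.** *On a tree, with any of the costs (I)–(III), the problem (1.1) reduces to finding a cheapest cover $x$, where $\hat c_e=c_e+x_e$ for $e\in P_s$ and $\hat c_e=c_e-x_e$ for $e\notin P_s$.*

*Proof.* Every vector $\hat c$ has this form for a unique $x\in\mathbb R^E$. The path from $s$ to $v$ is the symmetric difference of $P_s$ and $P_v$, so

$$
d_{\hat c}(s,v)-d_{\hat c}(s,t)=\hat c(P_v\setminus P_s)-\hat c(P_v\cap P_s)=b_v-x(P_v).
$$

Thus the distance constraints read $x(P_v)\ge b_v$. The bounds confine $x_e$ to an interval that contains $0$ and has right endpoint $q_e$. Replacing a negative $x_e$ by $0$ preserves all constraints and does not increase the cost. □

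Under (I) the cost of a cover is $w\cdot x$. For the induction, we call any triple $(b,q,w)$ with $b_t=0$ and $q,w\ge0$ an *instance*, and define its covers by (3.1).

Let $B=\max_v b_v$, so that $B\ge 0$. For a cover $y$, define $\operatorname{trim}(y)$ on the edge $e$ joining $v$ to $pred(v)$ by

$$
\operatorname{trim}(y)_e=\min\{B,\,y(P_v)\}-\min\{B,\,y(P_{pred(v)})\}.
$$

**Lemma 3.2.** *If $y$ is a cover, then $x=\operatorname{trim}(y)$ is a cover with $x\le y$, and $x(P_v)=B$ whenever $b_v=B$.*

*Proof.* The map $r\mapsto\min\{B,r\}$ is nondecreasing and does not increase distances, so $0\le x\le y$. The sum along $P_v$ telescopes to $x(P_v)=\min\{B,y(P_v)\}$, which lies between $b_v$ and $B$. □

In the following algorithm, $\mathbf 1_e$ is the unit vector of the edge $e$.

**Algorithm 3.3.**

**Input:** An instance $(b,q,w)$.

**Step 1:** Choose a vertex $v$ of largest demand $B$. If $B=0$, return $x=0$.

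**Step 2:** Let $Q=\{f\in P_v:q_f>0\}$. If $Q=\emptyset$, report infeasibility. Otherwise choose $e\in Q$ of least weight.

**Step 3:** Form $(b',q',w')$ by setting

$$
b'_z=b_z-q_e\ \text{ if } e\in P_z,\qquad q'_e=0,\qquad w'_f=w_f-w_e\ \text{ if } f\in Q,
$$

and leaving all other entries unchanged. Run the algorithm on $(b',q',w')$. If it reports infeasibility, do the same. Otherwise let $x'$ be its output.

**Step 4:** Return $x=\operatorname{trim}(x'+q_e\mathbf 1_e)$, using the value $B$ of Step 1.

**Theorem 3.4.** *Algorithm 3.3 returns a cover minimizing $w\cdot x$, or correctly reports that there is no cover.*

*Proof.* We use induction on the number of edges of positive capacity. If $B=0$, the zero vector is an optimal cover. If $B>0$ and $Q=\emptyset$, the demand of $v$ cannot be met.

Otherwise the choice of $e$ gives $w'\ge0$ and $w'_e=0$. Hence $(b',q',w')$ is an instance with one fewer edge of positive capacity, and the recursive answer is correct.

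For any cover $y$ of $(b,q,w)$, the vector $y'=y-y_e\mathbf 1_e$ is a cover of $(b',q',w')$, because $y_e\le q_e$. So a report of infeasibility in Step 3 is correct.

If instead $x'$ is returned, then $x'_e=0$ and $x'+q_e\mathbf 1_e$ is a cover of $(b,q,w)$. By Lemma 3.2, $x$ is a cover with $x\le x'+q_e\mathbf 1_e$ and $x(P_v)=B$. Compare it with an arbitrary cover $y$. Since $w'\ge0$, $w'_e=0$ and $x'$ is optimal,

$$
w'\cdot x\;\le\; w'\cdot x'\;\le\; w'\cdot y'\;=\;w'\cdot y .
$$

All covers vanish on $P_v\setminus Q$, so $x(Q)=B\le y(Q)$. Therefore

$$
w\cdot x\;=\;w'\cdot x+w_e\,x(Q)\;\le\; w'\cdot y+w_e\,y(Q)\;=\;w\cdot y. \qquad\square
$$

Counting operations now gives the main theorem.

**Theorem 3.5.** *On a tree, for any $s,t\in V$ and $c,l,u,w\ge0$, the problem (1.1) under the weighted $l_1$ norm is solvable in strongly polynomial time. An optimal solution is found, or infeasibility is detected, with $O(n^2)$ additions, subtractions and comparisons. If $c,l,u$ are integral, so is the solution found.*

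*Proof.* Apply Lemma 3.1 and Theorem 3.4. There are at most $n$ calls. Each takes $O(n)$ operations, since the demand update and the trimming each need one traversal from the root.

Weights only decrease and stay nonnegative, covers lie between $0$ and $q$, and each capacity is subtracted from a given demand at most once. So no computed value exceeds, in absolute value, the sum of all entries of $c,l,u,w$. For rational data with common denominator $D$, every computed value is also a multiple of $1/D$. Thus all numbers have polynomial size.

Finally, the weights serve only to choose edges. The output arises from $c,l,u$ by sums, differences and minima, which proves integrality. □

**Example 3.6.** Take a star with center $s$ and edges $st,sv_1,sv_2$. In this order let $c=(1,4,6)$, $w=(3,2,2)$ and $l=u=(4,4,4)$. Then $q=(4,4,4)$, $b_{v_1}=3$ and $b_{v_2}=5$.

The first call chooses $v_2$ and the edge $sv_2$, leaving the weights $(1,2,0)$. The second chooses $v_1$ and the edge $st$. The third returns $0$. The second call then trims $(4,0,0)$ at $B=3$ to $(3,0,0)$, and the first trims $(3,0,4)$ at $B=5$ to $(3,0,2)$. The optimal lengths are $\hat c=(4,4,4)$, at cost $13$.

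## 4 The problem under the weighted $l_\infty$ norm

We keep the tree and the notation of Section 3. By Lemma 3.1, the problem is feasible exactly when $q$ is a cover. The binary search of [11, Section 4] can be replaced by a formula. (For $O(n\log n)$ algorithms for closely related problems, see [9, 13].) For $v\in V$ and $e\in P_v$ with $w_eq_e>0$, let

$$
S_{v,e}=\{f\in P_v: w_fq_f\ge w_eq_e\}.
$$

**Theorem 4.1.** *If (1.1) is feasible on a tree, then its optimal value under the weighted $l_\infty$ norm is the largest of $0$ and the numbers*

$$
\frac{b_v-q(P_v\setminus S_{v,e})}{\sum_{f\in S_{v,e}}1/w_f}. \tag{4.1}
$$

*An optimal solution can be found in $O(n^2)$ time.*

*Proof.* For $\lambda\ge0$ put $x^\lambda_f=\min\{q_f,\lambda/w_f\}$, as in [11], with $x^\lambda_f=q_f$ if $w_f=0$. Every cover of cost at most $\lambda$ is bounded above by $x^\lambda$. So such a cover exists exactly when $x^\lambda$ is a cover. Moreover,

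$$
x^\lambda(P_v)=\min_S\Big\{q(P_v\setminus S)+\lambda\sum_{f\in S}1/w_f\Big\},
$$

where $S$ ranges over $\emptyset$ and the sets $S_{v,e}$. Indeed, each $S$ gives an upper bound, and $S=\{f\in P_v:w_fq_f>\lambda\}$ gives equality.

The term for $S=\emptyset$ is at least $b_v$ by feasibility. Hence $x^\lambda$ is a cover exactly when $\lambda$ is at least every number (4.1). After the edges are sorted once by $w_fq_f$, running sums give these numbers in $O(n)$ time for each $v$. □

## 5 The problem under the sum-type Hamming distance

We use two NP-complete problems [7]. Partition asks whether positive integers with sum $2K$ have a subfamily with sum $K$. Vertex Cover asks whether a graph has a set of at most $K$ vertices meeting every edge. In both constructions below, all bounds not mentioned are zero. The first is a special case of the construction in [11, Theorem 5.1].

**Theorem 5.1.** *Under the weighted sum-type Hamming distance, (1.1) is NP-hard on paths.*

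*Proof.* Let $a_1,\dots,a_k$ be an instance of Partition with sum $2K$. Take an edge $ts$ of length $K$, and continue from $s$ by a path $e_1,\dots,e_k$ with $c_{e_i}=l_{e_i}=w_{e_i}=a_i$. Changing the edges $e_i$ with $i\in I$ costs $\sum_{i\in I}a_i$. It can make $t$ eccentric exactly when this sum is at least $K$. So cost at most $K$ is attainable exactly when some subfamily has sum $K$. □

In the satisfiability construction of [11, Theorem 5.2], the two literal vertices of a variable are joined by a path of length zero, so distances do not distinguish them. We use a different reduction, with positive lengths.

**Theorem 5.2.** *Under the sum-type Hamming distance, and also under the $l_1$ norm, (1.1) is strongly NP-hard on bipartite networks, even with unit weights.*

*Proof.* Given a graph with vertex set $U$ and edge set $A$, build a network on $\{s,t\}\cup U\cup A$. Join $s$ to $t$ by an edge of length $2$. Join $s$ to each $a\in U$ by an edge of length $2$ with $l_{sa}=1$. Join each $f\in A$ to its two endpoints by edges of length $1$. The network is bipartite, with classes $\{s\}\cup A$ and $\{t\}\cup U$.

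For any lengths within the bounds, $t$ is at distance $2$ from $s$, every vertex of $U$ is at distance at most $2$, and every edge has length at least $1$. So $f\in A$ is within distance $2$ of $s$ exactly when $\hat c_{sa}=1$ for an endpoint $a$ of $f$. Thus $\hat c$ is feasible exactly when $\{a:\hat c_{sa}=1\}$ is a vertex cover. Under either cost, the optimal value is the least size of a vertex cover. All lengths, bounds and weights lie in $\{0,1,2\}$. □

## 6 Conclusion and further research

On a tree rooted at $t$, the inverse eccentric vertex problem is a covering problem on paths from the root, and every cover can be trimmed to meet the largest demand exactly. Under the weighted $l_1$ norm, this fact and one induction give strong polynomiality and integrality.

It would be interesting to know whether a similar trimming step exists when two prescribed vertices must become the ends of a longest path, as in the inverse 2-maxian problem on trees [9].
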